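# LEVITIN–POLYAK AND HADAMARD WELL-POSEDNESS UNDER ALMOST EVERY AFFINE PERTURBATION OF $C^{1,\theta}$ CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite dimensional problem of minimizing a continuous function $f$ subject to $x\in X_1$ and $g(x)+Ax-y\in K$. The sets $X_1$ and $K$ are closed and convex, but $f$ and $g$ need not be convex. Suppose that the derivative of $g$ is locally Hölder continuous with some positive exponent, however small. We prove that, in every dimension and for almost every $(A,y)$ for which the problem is feasible, the points satisfying Robinson's constraint qualification are dense in the feasible set and a logarithmic error bound holds on bounded sets. For these $(A,y)$, Levitin–Polyak well-posedness in the strongly generalized sense is equivalent to Hadamard well-posedness. For small exponents, the constraint qualification may nevertheless fail at some feasible point for an open set of $(A,y)$. Hölder continuity cannot be replaced by continuity. For $m\ge3$ equality constraints in $n>m$ variables, we construct a $C^1$ map $g$ such that, for a set of $(A,y)$ of positive measure, the problem is feasible, the constraint Jacobian vanishes at every feasible point, and arbitrarily small $C^1$ perturbations destroy feasibility. Applications to penalty methods are given.

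**Key words.** constrained optimization, Levitin–Polyak well-posedness, Hadamard well-posedness, transversality, error bound, Nikodym set, penalty-type methods

## 1. Introduction

There are two classical ways to call an optimization problem well-posed. Following Tykhonov [20] and Levitin and Polyak [15], one asks that approximate solutions of the problem approach its solutions. Following Hadamard, one asks that nearby problems have nearby values and solutions. How the two are related is a basic question of the theory [6]. For convex programs with explicit constraints, it was studied in [14, 16].

Huang and Yang [10] developed the first approach for nonconvex problems with explicit constraints. They measured infeasibility by the constraint residual and showed that their strongest notion yields convergence of penalty-type methods; see [5, 9] for recent uses. In finite dimensions this notion holds under simple boundedness conditions. It does not guarantee that the problem stays feasible when the constraints change slightly. We ask how smooth the constraints must be for it to imply Hadamard well-posedness for almost every problem.

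Let $X_1\subset R^n$ and $K\subset R^m$ be nonempty, closed, and convex. Let $f:R^n\to R^1$ be continuous and $g:R^n\to R^m$ be continuously differentiable. For a parameter $p=(A,y)\in R^{m\times n}\times R^m$, put $g_p(x)=g(x)+Ax-y$ and consider

$$(P_p)\qquad \min f(x)\quad\text{s.t. } x\in X_1,\quad g_p(x)\in K.$$

Its feasible set is $X(p)$ and its optimal value is $v(p)$. We write $d_S$ for the distance to a set $S$ and $\operatorname{ri}S$ for the relative interior. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or matrix, and the Lebesgue measure of a set. In the next two definitions, finiteness of $v(p)$ is part of the requirement.

**Definition 1.1** (see [10]). *$(P_p)$ is Levitin–Polyak (LP) well-posed in the strongly generalized sense if every sequence $\{x_k\}\subset X_1$ with*

$$d_K(g_p(x_k))\to0,\qquad \limsup_{k\to\infty}f(x_k)\le v(p)\tag{1}$$

*has a subsequence converging to an optimal solution.*

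**Definition 1.2.** *$(P_p)$ is Hadamard well-posed if the following holds whenever continuous $f_k$ and $g_k$ converge to $f$ and $g_p$ uniformly on $X_1$. The values $v_k=\inf\{f_k(x):x\in X_1,\ g_k(x)\in K\}$ converge to $v(p)$, and every sequence $\{x_k\}\subset X_1$ with $g_k(x_k)\in K$ for large $k$ and $f_k(x_k)-v_k\to0$ has a subsequence converging to an optimal solution of $(P_p)$.*

Let $L$ and $M$ be the linear subspaces parallel to the affine hulls of $X_1$ and $K$.

**Definition 1.3.** *A point $x\in X(p)$ is regular if*

$$x\in\operatorname{ri}X_1,\qquad g_p(x)\in\operatorname{ri}K,\qquad Dg_p(x)L+M=R^m.$$

*The set of regular points is denoted by $X^{\rm reg}(p)$.*

A regular point satisfies Robinson's constraint qualification [17]. When $X_1=R^n$ and $K=\{0\}$, regularity means that the constraint gradients are linearly independent.

The usual route to stability of almost every problem is to show that a constraint qualification holds at *all* feasible points. Spingarn and Rockafellar [19] did this with Sard's theorem. For $m\le n$ equality constraints, that theorem requires $n-m+1$ derivatives; see [8] for its Hölder versions. For semialgebraic data, high smoothness is not needed [2]. Ioffe, Lucchetti, and Revalski [11] proved well-posedness of most problems in the sense of Baire category, with the data ranging over a function space. Such a result gives no information on a finite dimensional family through a given problem.

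With few derivatives, perturbing $y$ alone is not enough: Kaufman [13] and Bates [1] constructed maps without regular points whose images have interior. Perturbing $A$ as well helps. For instance, let $X_1=R^n$, $K=\{0\}$, and $n\ge m$. The parameters admitting a nonregular feasible point are

$$\big(W-Dg(x),\ g(x)+(W-Dg(x))x\big),\qquad x\in R^n,\quad \operatorname{rank}W<m.$$

The pairs $(x,W)$ form a set of dimension $mn+m-1$, so these parameters form a null set when $Dg$ is locally Lipschitz. We shall see that this conclusion is false when $Dg$ is only Hölder continuous with a small exponent. Stability nevertheless survives for every positive exponent, and it can be lost when $Dg$ is merely continuous.

More precisely, write $g\in C^{1,\theta}$ if $Dg$ is locally Hölder continuous with exponent $\theta\in(0,1]$. We prove the following.

(a) If $g\in C^{1,\theta}$ for some $\theta>0$, then $X(p)$ is the closure of $X^{\rm reg}(p)$ for almost every $p$. When $X(p)$ is nonempty, a logarithmic error bound also holds on bounded sets (Theorem 2.1). No relation among $\theta$, $m$, and $n$ is required.

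(b) For these $p$ and every continuous $f$, Definitions 1.1 and 1.2 are equivalent (Theorem 3.1).

(c) If $n>m$ and $\theta$ is small, nonregular feasible points may exist for an open set of $p$ (Theorem 4.1).

(d) If $n>m\ge3$, both (a) and (b) fail for some $g\in C^1$ (Theorem 4.2).

The proofs rest on one observation. A point $x$ that is feasible for $(A,y)$ is feasible for all $(A+B,y+Bx)$, and the derivative at $x$ is nondegenerate for most $B$. The parameters having feasible points but no regular ones therefore resemble a Nikodym set: through each of them passes an affine subspace that lies mostly outside the set. Such sets can have positive measure [4, 7], and this is behind (d). Hölder continuity thickens the subspaces to cusps of polynomial width, and we show that this forces measure zero.

For that step we use the $L^2$ method of Kaufman [12] and Córdoba [3]. It loses a logarithmic factor, which we recover by averaging over the size of $B$. The example in (d) combines the Venetian blind construction of Besicovitch and Davies (see [4, 7]) with a gluing along a tree of boxes in the manner of [1, 13].

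Section 2 proves (a), and section 3 deduces (b). Section 4 contains the two examples. Section 5 treats penalty-type methods.

## 2. Density of regular points and an error bound

For $\gamma>0$, let

$$\omega_\gamma(s)=\big[\log(2+1/s)\big]^{-\gamma}\quad(s>0),\qquad\omega_\gamma(0)=0.$$

**Theorem 2.1.** *Let $g\in C^{1,\theta}$. There exist $\gamma>0$, depending only on $m,n,\theta$, and a null set $\mathcal N\subset R^{m\times n}\times R^m$ with the following property. If $p\notin\mathcal N$ and $X(p)\ne\emptyset$, then $X^{\rm reg}(p)$ is dense in $X(p)$, and for every bounded set $V\subset X_1$ there is $C>0$ such that*

$$d_{X^{\rm reg}(p)}(x)\le C\,\omega_\gamma\big(d_K(g_p(x))\big)\qquad\forall x\in V.\tag{2}$$

Suppose first that $\dim L+\dim M<m$. For each $A$, the locally Lipschitz map $(x,z)\mapsto g(x)+Ax-z$ takes $X_1\times K$ to a null set. Then $X(p)=\emptyset$ for almost every $p$, and the theorem holds. So we assume that $\dim L+\dim M\ge m$.

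Fix $a\in\operatorname{ri}X_1$, $b\in\operatorname{ri}K$, and $R\ge1$. In this section $C$ denotes constants that may depend on $g,X_1,K,a,b,R$. The constants $c_0,C_1,C_2,C_3$ depend only on $m,n,\theta$. For small $t>0$, put

$$\kappa=2+4/\theta,\qquad\lambda=t^{4/\theta},\qquad\delta_t=t^2\lambda=t^\kappa,$$

$$x^t=x+\lambda(a-x),\qquad z^t=z+\lambda(b-z).$$

Let $\mathbf P_t$ be the uniform probability measure on $\{B\in R^{m\times n}:|B|\le t\}$.

**Lemma 2.1.** *There is $t_0>0$ with the following property. Let $0<t\le t_0$, $x\in X_1$, $z\in K$, and $|A|,|x|,|z|\le R+1$. For a set of matrices $B$ of $\mathbf P_t$-measure at least $1/2$, every parameter $p'$ within distance $2\delta_t$ of*

$$\big(A+B,\ g(x^t)+(A+B)x^t-z^t\big)$$

*has a point $x'\in X^{\rm reg}(p')$ with $|x'-x|<t$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $M^\perp$. Let $W$ be the matrix of $\Pi(Dg(x)+A+B)|_L$ in orthonormal bases. It has at most as many rows as columns. We estimate its smallest singular value by a standard argument (cf. [18]).

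The measure $\mathbf P_t$ is invariant under orthogonal changes of bases. When all rows of $W$ but one are fixed, they lie in a hyperplane. By Fubini's theorem, the probability that some row is within $c_0t$ of the span of the others is at most $1/2$, provided that $c_0$ is small. For the remaining $B$, we have $|W^T\zeta|\ge c_0t\max_i|\zeta_i|$ for all $\zeta$, so $W$ has a right inverse of norm at most $C/t$. Consequently

$$\Gamma:L\times M\to R^m,\qquad\Gamma(h,k)=(Dg(x)+A+B)h-k,$$

has a linear right inverse $\Gamma^+$ of norm at most $C/t$. This also holds if $M=R^m$.

By convexity, there is $\rho>0$, depending only on $X_1,K,a,b$, such that $x^t+h\in\operatorname{ri}X_1$ and $z^t+k\in\operatorname{ri}K$ for all $(h,k)\in L\times M$ with $|(h,k)|\le\rho\lambda$. On this ball define

$$F(h,k)=g_{p'}(x^t+h)-z^t-k.$$

Then $|F(0)|\le Ct^2\lambda$ and $|DF-\Gamma|\le C\lambda^\theta+2\delta_t\le Ct^4$.

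Consider $\xi\mapsto\xi-\Gamma^+F(\xi)$ on the intersection of the ball with the range of $\Gamma^+$. This map has Lipschitz constant at most $Ct^3$ and moves the origin by at most $Ct\lambda$. For small $t$, it has a fixed point $(h,k)$. At this point $F=0$ and $DF$ is onto. Thus $x'=x^t+h$ is regular for $p'$, and $|x'-x|\le C\lambda<t$. ∎

Now let $|x_0|\le R$ and $0<\epsilon\le1$, and put

$$Z=\{(x,z)\in X_1\times K:\ |x-x_0|\le\epsilon,\ |z|\le R\}.$$

Define

$$S=\{p=(A,y):\ |A|\le R,\ g_p(x)=z\text{ for some }(x,z)\in Z\},$$

$$D=\{p:\ X^{\rm reg}(p)\text{ has no point within distance }2\epsilon\text{ of }x_0\},$$

$$E_J=\{p:\ d_S(p)\le2^{-J/2},\ d_D(p)\le2^{-J/2}\},\qquad J=1,2,\dots.$$

The sets $E_J$ are compact and decreasing, and $|E_1|\le C$. The next lemma is the main step.

**Lemma 2.2.** *Let $q=\lceil6\kappa\rceil$. There is $J_*$, independent of $x_0$ and $\epsilon$, such that*

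$$|E_{qJ}|\le C_3\,|E_J\setminus E_{qJ}|\qquad\text{whenever }J\ge J_*\text{ and }2^{-J}\le\epsilon.\tag{3}$$

*Proof.* Put $E=E_{qJ}$ and $H=E_J\setminus E$. We may assume that $|E|>0$. The number $t$ will run over the $J$ values $2^{-j}$ with $J\le j<2J$. Thus $\delta_t\ge2^{-2\kappa J}$.

Each $p\in E$ is within $2^{-3\kappa J}$ of $S$. For large $J$, there is therefore $(x,z)\in Z$ such that

$$e:=g_p(x)-z\quad\text{satisfies}\quad|e|<2^{-2\kappa J}.$$

Taking the first such pair in a fixed dense sequence of $Z$ makes $x,z,e$ Borel functions of $p$. They do not depend on $t$. For $p=(A,y)\in E$, put

$$\Phi_{t,B}(p)=g(x^t)+(A+B)x^t-z^t=y+e+s+Bx^t,\tag{4}$$

where

$$s=\lambda\int_0^1\big[Dg(x+\tau\lambda(a-x))+A\big](a-x)\,d\tau-\lambda(b-z).$$

Let $E^A=\{y:(A,y)\in E\}$, and define

$$u_{t,A,B}(y')=\delta_t^{-m}\,\big|\{y\in E^A:\ |y'-\Phi_{t,B}(A,y)|\le\delta_t\}\big|.$$

We integrate over $(t,A,B,y')$ with respect to

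$$d\mu=\frac1J\sum_t dA\;d\mathbf P_t(B)\;dy'.$$

By translation invariance, the set $\tilde H=\{(t,A,B,y'):(A+B,y')\in H\}$ satisfies $\mu(\tilde H)=|H|$.

*Step 1: a lower bound.* Let $p\in E$, let $B$ be one of the matrices given by Lemma 2.1, and let $|y'-\Phi_{t,B}(p)|\le\delta_t$. The parameter $p'=(A+B,y')$ is within $C2^{-J}$ of $p$. Hence $p'\in E_J$ when $J$ is large. By Lemma 2.1 and $t\le\epsilon$, we have $d_D(p')\ge\delta_t>2^{-qJ/2}$. Thus $p'\in H$. Writing $\alpha_m$ for the volume of the unit ball of $R^m$, we obtain

$$\int_{\tilde H}u\,d\mu\ge\tfrac12\alpha_m|E|.\tag{5}$$

*Step 2: an upper bound.* Fix $A$ and two points $y_1,y_2\in E^A$. Let $\Delta$ denote the difference between the values of a quantity at these points. Since $z=g(x)+Ax-y-e$ and $Dg$ is Hölder continuous on bounded sets,

$$|\Delta s|\le C\lambda|\Delta x|^\theta+\lambda|\Delta y|+2\lambda\delta_t.$$

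For small $t$,

$$C\lambda|\Delta x|^\theta\le\sigma_t:=\delta_t+t|\Delta x|.$$

Indeed, the left side is at most $Ct^3\lambda\le\delta_t$ if $|\Delta x|\le t^{3/\theta}$. Otherwise it is at most $Ct^{3+1/\theta}|\Delta x|\le t|\Delta x|$. We may assume that $\lambda\le1/2$. Then (4) shows that, for $|B|\le t$,

$$|\Delta\Phi_{t,B}|\le2\delta_t\quad\Longrightarrow\quad|\Delta y|\le12\sigma_t.\tag{6}$$

The only term of $\Delta\Phi_{t,B}$ that depends on $B$ is $(1-\lambda)B\Delta x$. For a unit vector $\xi$, the density of $B\xi$ under $\mathbf P_t$ is bounded by a dimensional constant times $t^{-m}$. Together with (6), this gives

$$\mathbf P_t\{B:|\Delta\Phi_{t,B}|\le2\delta_t\}\le C_1\Big(\frac{\delta_t}{\sigma_t}\Big)^m\mathbf 1_{\{|\Delta y|\le12\sigma_t\}}.$$

Two balls of radius $\delta_t$ meet only if their centers are within $2\delta_t$. Expanding the square, we therefore get

$$\iint u_{t,A,B}^2\,dy'\,d\mathbf P_t(B)\le\alpha_mC_1\int_{E^A}\int_{E^A}\sigma_t^{-m}\,\mathbf 1_{\{|\Delta y|\le12\sigma_t\}}\,dy_1\,dy_2.\tag{7}$$

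We sum over $t$ before integrating. For a fixed pair $y_1,y_2$, the number $\sigma_t$ lies in $[2^{-2\kappa J},1]$ and decreases by a factor of at least 2 when $t$ is halved. Hence

$$\sum_t\sigma_t^{-m}\,\mathbf 1_{\{|\Delta y|\le12\sigma_t\}}\le2\max\{|\Delta y|/12,\ 2^{-2\kappa J}\}^{-m}\,\mathbf 1_{\{|\Delta y|\le12\}}.$$

The right side does not involve $\Delta x$, and its integral over $y_1\in R^m$ is at most a dimensional constant times $\kappa J$. The factor $J$ cancels the factor $1/J$ in $\mu$. So (7) yields

$$\int u^2\,d\mu\le C_2|E|.\tag{8}$$

By (5), (8), and the Cauchy–Schwarz inequality, $\frac14\alpha_m^2|E|^2\le C_2|E|\,|H|$. This is (3). ∎

*Proof of Theorem 2.1.* Define $\beta>0$ by $q^{-\beta}=C_3/(1+C_3)$. Then (3) says that $|E_{qJ}|\le q^{-\beta}|E_J|$. Take $\epsilon=2^{-i}$ with $i\ge J_*$. Iteration and monotonicity give

$$|E_J|\le C(i/J)^\beta\qquad(J\ge i).$$

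Put $\gamma=\beta/(n+1)$ and $J_i=\lceil2^{i/\gamma}\rceil$. Cover $\{|x|\le R\}$ by at most $C2^{in}$ balls of radius $2^{-i}$ centered in this set. For large $i$, the corresponding sets $E_{J_i}$ have total measure at most $Ci^\beta2^{-i}$. By the Borel–Cantelli lemma, almost every $p$ belongs to these sets for only finitely many $i$. Let $\mathcal N$ be the union of the exceptional null sets for $R=1,2,\dots$.

Let $p=(A,y)\notin\mathcal N$ and let $V\subset X_1$ be bounded. For $x\in V$, let $z$ be the point of $K$ nearest to $g_p(x)$. Choose an integer $R$ that bounds $|A|$ and all these $|x|$ and $|z|$.

Suppose that $d_K(g_p(x))\le2^{-J_i/2}$, and take a ball of the $i$th cover containing $x$. The parameter $(A,\,y+g_p(x)-z)$ belongs to the corresponding set $S$, so $d_S(p)\le2^{-J_i/2}$. If $i\ge i_0(p,R)$, then $p\notin E_{J_i}$, and hence $p\notin D$. We have shown that

$$x\in V,\quad i\ge i_0,\quad d_K(g_p(x))\le2^{-J_i/2}\quad\Longrightarrow\quad d_{X^{\rm reg}(p)}(x)\le3\cdot2^{-i}.\tag{9}$$

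For feasible $x$, we may let $i\to\infty$, which proves density. For small positive residuals, taking the largest admissible $i$ in (9) proves (2). For the other residuals, (2) holds because $X^{\rm reg}(p)\ne\emptyset$ and $V$ is bounded. ∎

## 3. Relations between LP and Hadamard well-posedness

We first record that regular points survive continuous perturbations.

**Lemma 3.1.** *Let $\bar x\in X^{\rm reg}(p)$, and let continuous maps $g_k$ converge to $g_p$ uniformly on $X_1$. Then there are $x_k\in X_1$ such that $x_k\to\bar x$ and $g_k(x_k)\in K$ for large $k$.*

*Proof.* Choose linear maps $H_1:R^m\to L$ and $H_2:R^m\to M$ with $Dg_p(\bar x)H_1-H_2=I$. For small $\xi$, we have $\bar x+H_1\xi\in X_1$ and $g_p(\bar x)+H_2\xi\in K$. Put

$$F_k(\xi)=g_k(\bar x+H_1\xi)-g_p(\bar x)-H_2\xi.$$

Near the origin, these maps converge uniformly to a map of the form $\xi+o(|\xi|)$. Thus, for each small $\rho>0$ and all large $k$, the map $\xi\mapsto\xi-F_k(\xi)$ takes the ball $|\xi|\le\rho$ into itself. By Brouwer's theorem, $F_k$ has a zero in that ball. Since $\rho$ is arbitrary, the lemma follows. ∎

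**Theorem 3.1.** *Let $g\in C^{1,\theta}$, and let $p$ lie outside the null set $\mathcal N$ of Theorem 2.1. For every continuous $f$, problem $(P_p)$ is LP well-posed in the strongly generalized sense if and only if it is Hadamard well-posed.*

*Proof.* Suppose that Definition 1.1 holds, and let $f_k,g_k,v_k$ be as in Definition 1.2. Lemma 3.1 gives $\limsup v_k\le f(\bar x)$ for every regular $\bar x$. Regular points are dense in $X(p)$, so $\limsup v_k\le v(p)$.

If $\liminf v_k<v(p)$, then along a subsequence there are $x_k\in X_1$ with $g_k(x_k)\in K$ and $\limsup f(x_k)<v(p)$. These points satisfy (1). They therefore have an optimal cluster point, which contradicts the continuity of $f$. Hence $v_k\to v(p)$. Every sequence considered in Definition 1.2 now satisfies (1), so $(P_p)$ is Hadamard well-posed.

Conversely, suppose that Definition 1.2 holds and that $\{x_k\}$ satisfies (1). Choose $e_k\to0$ with $g_p(x_k)-e_k\in K$, and take $f_k=f$ and $g_k=g_p-e_k$. Then $v_k\le f(x_k)$ and $v_k\to v(p)$. By (1), $f(x_k)-v_k\to0$. Hence a subsequence converges to an optimal solution. ∎

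If $X_1$ is compact, every feasible problem satisfies Definition 1.1 [10, Proposition 2.2]. This gives the following consequence.

**Corollary 3.1.** *Let $g\in C^{1,\theta}$ and let $X_1$ be compact. For almost every $p$, either $X(p)=\emptyset$ or $(P_p)$ is Hadamard well-posed for every continuous $f$.*

*Remark 3.1.* These results extend to sets $X_1$ and $K$ that are locally finite unions of closed convex sets, which covers complementarity and integrality constraints. Call a point regular if it is regular for some pair of convex pieces, and apply Theorem 2.1 to each pair. For (2), note that only finitely many pairs matter on a bounded set, and that the residual of an infeasible pair is bounded away from zero there.

## 4. Sharpness of the results

In this section $K=\{0\}$, and $|\cdot|_\infty$ is the largest absolute value of an entry.

### 4.1. Gluing along a tree

Both examples use a rooted tree in which each node has finitely many children. A node $\nu$ carries a closed box $Q_\nu\subset R^n$ with center $x_\nu$, and an affine map

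$$\varphi_\nu(x)=b_\nu-A_\nu(x-x_\nu).$$

At the root, $x_\nu$, $b_\nu$, and $A_\nu$ are zero. The concentric doubled boxes $2Q_\mu$ of the children $\mu$ of $\nu$ will be pairwise disjoint and contained in $Q_\nu$.

By rescaling a fixed smooth function, choose $\chi_\mu:R^n\to[0,1]$ equal to 1 on $Q_\mu$ and to 0 outside $2Q_\mu$. Define

$$g_j=\sum_\mu\chi_\mu\,(\varphi_\mu-\varphi_{\operatorname{parent}(\mu)}),\qquad g=\lim_{j\to\infty}g_j,\tag{10}$$

where the sum is over the nodes of generations $1,\dots,j$. Each $g_j$ is $C^\infty$, and $g_j=\varphi_\nu$ on $Q_\nu$ if $\nu$ has generation $j$. In both examples the convergence will be in $C^1$. Then, at a point $x$ lying in all boxes of an infinite branch,

$$Dg(x)=-\lim A_\nu,\tag{11}$$

the limit being taken along the branch.

Put $y_\nu(A)=b_\nu+Ax_\nu$. We specify a child $\mu$ of $\nu$ by giving $Q_\mu$, $A_\mu$, and a vector $t_\mu\in R^m$. The vector $b_\mu$ is then determined by $y_\mu(A_\mu)=y_\nu(A_\mu)+t_\mu$. For all $A$ and $x$, we have

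$$\varphi_\nu(x)+Ax=y_\nu(A)+(A-A_\nu)(x-x_\nu),\tag{12}$$

$$y_\mu(A)=y_\nu(A)+t_\mu+(A-A_\mu)(x_\mu-x_\nu),\tag{13}$$

$$\varphi_\mu(x)-\varphi_\nu(x)=t_\mu-(A_\mu-A_\nu)(x-x_\nu).\tag{14}$$

Each $A_\nu$ will be the center of a cube of matrices, called the *cell* of $\nu$.

### 4.2. Nonregular points cannot be avoided

**Theorem 4.1.** *Let $n>m$ and $X_1=R^n$. There exist $\theta>0$, $g\in C^{1,\theta}$, and a nonempty open set of parameters $p$ for each of which $Dg_p$ vanishes at some point of $X(p)$.*

*Proof.* Since $n>m$, we can choose an integer $q$ with $2^{mn}(4q)^m\le\lfloor q/3\rfloor^n$. Put $\delta_j=2nq(2q)^{-j}$. In generation $j$, the boxes are cubes of half-side $q^{-j}$ and the cells have half-side $2^{-j}$.

A node of generation $j$ has one child for each of the $2^{mn}$ dyadic subcells of its cell and each center $t_\mu$ of the $(4q)^m$ cubes of half-side $\delta_{j+1}/2$ that tile $[-\delta_j,\delta_j]^m$. The choice of $q$ leaves room for the doubled boxes.

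By (14), $g_{j+1}-g_j$ and its first derivatives are $O(2^{-j})$, and its second derivatives are $O(2^{-j}q^j)$. So the $\theta$-Hölder seminorm of its derivative is $O(2^{-j}q^{j\theta})$. Hence $g\in C^{1,\theta}$ when $q^\theta<2$.

Let $|A|_\infty\le1$ and $|y|_\infty\le\delta_0$. If $A$ lies in the cell of a node $\mu$ of generation $j+1$, the last term in (13) has maximum norm at most $n2^{-j-1}q^{-j}=\delta_{j+1}/2$. By induction, there is a branch whose cells contain $A$ and along which $|y-y_\nu(A)|_\infty\le\delta_j$. Its limit point $x$ satisfies $g(x)+Ax=y$. By (11), $Dg(x)+A=0$. ∎

### 4.3. Continuity of the derivative is not enough

**Theorem 4.2.** *Let $n>m\ge3$. There exist a compact box $X_1\subset R^n$, $C^\infty$ maps $g_j$ converging in $C^1$ to a map $g$, and a Borel set $E$ of positive measure such that, for every $p=(A,y)\in E$,*

(i) *$X(p)\ne\emptyset$;*

(ii) *$Dg_p(x)=0$ for every $x\in X(p)$;*

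(iii) *for every $j$, the equation $g_j(x)+Ax=y$ has no solution in $X_1$.*

*In particular, for $p\in E$ and every continuous $f$, problem $(P_p)$ is LP well-posed in the strongly generalized sense but is not Hadamard well-posed.*

In the construction, the branches whose cells contain $A$ supply most values $y$. A branch whose cells move away from $A$ is mapped by $x\mapsto g(x)+Ax$ into a thin slab. The regions joining successive boxes are mapped close to two dimensional surfaces, which have small neighborhoods because $m\ge3$.

*Proof.* Constants $C$ depend only on $m$ and $n$. The integer $k_0$ will be chosen large.

*Step 1: the tree.* For $k\ge k_0$, put

$$\eta_k=2^{-k},\qquad T_k=k^{2mn+2}.$$

Let $u_k$ be the power of 2 in $(\eta_k/(2k^2),\ \eta_k/k^2]$. The *cells of stage $k$* are the dyadic subcubes of half-side $u_k$ of $U_0=\{|A|_\infty\le u_{k_0}\}$. Each contains at most $8^{mn}$ cells of stage $k+1$.

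Let $l(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$. We write $\eta,T,l$ when the stage is clear, and $e_l$ for the $l$th coordinate vector of $R^n$. Fix a Lipschitz path

$$w:[0,1]\to\Big\{\xi\in R^m:\sum_i|\xi_i|=1\Big\}$$

that passes through all coordinate vectors of $R^m$ and their negatives.

Stage $k>k_0$ consists of $T+1$ successive generations, labeled $(k,0),\dots,(k,T)$. Their nodes have cells of stage $k$. The root has cell $U_0$ and label $(k_0,T_{k_0})$. To generation $(k,h)$ we attach the vector $w=w(h/T)$, a number $\delta>0$, and

$$\Lambda=\max\{T^3,\ 2^{-h}T^5\},\qquad\rho=2\delta/\eta,\qquad r=\rho/\Lambda.$$

Its boxes have half-length $\rho$ in direction $e_l$ and half-width $r$ in the other coordinate directions. Note that $\Lambda=T^3$ in the last generation of a stage. The root has $\delta=1$, and its box is $X_1$.

We now describe the children $\mu$ of a node $\nu$. Primes denote the parameters of the children. We set $\delta'=\delta/N$ for an integer $N$ given below. The vectors $t_\mu$ run over the centers of the $N^m$ cubes of half-side $\delta'$ that tile $[-\delta,\delta]^m$.

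*Opening stage $k$.* Here $\nu$ belongs to the last generation of stage $k-1$, and $N=4T_{k-1}^3$. Then $2\rho'=r$ and $\eta_kr=4\delta'$. There is one child for each $t_\mu$ and each cell of stage $k$ inside the cell of $\nu$. Put

$$x_\mu=x_\nu+o_\mu,\qquad o_\mu\perp e_{l(k)}.$$

We choose the offsets $o_\mu$ so that the boxes $2Q_\mu$ are disjoint and lie in $x_\nu+[-r,r]^n$. There are $\lfloor r/(3r')\rfloor^{n-1}\ge(T_k^5/2)^m$ available positions and at most $8^{mn}(4T_k^3)^m$ children. So the choice is possible for large $k_0$.

*Continuing stage $k$.* Here $N=T$, and there is one child for each $t_\mu$, with the same cell as $\nu$. Using the vector $w$ of the parent, put

$$x_\mu=x_\nu+\eta^{-1}\langle w,t_\mu\rangle e_l+o_\mu,\qquad o_\mu\perp e_l,\quad|o_\mu|_\infty\le r-2r'.\tag{15}$$

Since $|\langle w,t_\mu\rangle|\le\delta$, we have $2Q_\mu\subset Q_\nu$. Two doubled boxes can overlap in the $l$th coordinate only if $|\langle w,t_\mu-t_{\tilde\mu}\rangle|\le8\delta'$. Some entry of $w$ has absolute value at least $1/m$. So, for a given $\mu$, this happens for at most $(8m+1)T^{m-1}$ children $\tilde\mu$. As $r'\le2r/T$, there are at least $\lfloor T/6\rfloor^{n-1}$ disjoint transversal positions. Because $n>m$, the offsets can be chosen one after another so that the doubled boxes are disjoint.

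By induction, for every generation and every cell $U$ of its stage,

$$\sum_{\nu\text{ in that generation with cell }U}\delta^m=1.\tag{16}$$

*Step 2: convergence.* By (14), $|\varphi_\mu-\varphi_\nu|\le C\delta$ on $2Q_\mu$. If $\mu$ belongs to stage $k$, the derivative of its term in (10) is bounded by

$$C\delta/r'+C\eta_k\le C\eta_kN\Lambda'\le C2^{-k}T_k^8.$$

Terms of one generation have disjoint supports, and $\sum_k2^{-k}T_k^9<\infty$. Hence $g_j\to g$ in $C^1$. The numbers $\delta$ decrease at least geometrically. So, for a node $\mu$ with parameter $\delta'$,

$$|g_j-\varphi_\mu|\le C\delta'\quad\text{on }Q_\mu\quad\text{for all }j\ge\text{the generation of }\mu,\tag{17}$$

and the same holds for $g$.

Fix $A\in U_0$ for Steps 3 and 4. For each node define a linear map $\Theta_\nu$ and a parallelepiped $S_\nu$ by

$$\Theta_\nu t=t+\eta^{-1}\langle w,t\rangle(A-A_\nu)e_l,\qquad S_\nu=y_\nu(A)+\Theta_\nu[-\delta,\delta]^m.$$

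In a continuing step, (13) and (15) give

$$y_\mu(A)=y_\nu(A)+\Theta_\nu t_\mu+(A-A_\nu)o_\mu.\tag{18}$$

*Step 3: the limit map has a large image.* Choose a nested sequence of cells containing $A$, one for each stage. Let $W_j$ be the union of the sets $S_\nu$ over the nodes of generation $j$ that have the chosen cell. For these nodes, $|A-A_\nu|\le C\eta/k^2$, and so $|\Theta_\nu-I|\le C/k^2$.

We use the following elementary fact. If $\Theta$ and $\Theta'$ are within $1/2$ of $I$, then the symmetric difference of $\xi+\Theta[-d,d]^m$ and $\xi'+\Theta'[-d,d]^m$ has measure at most

$$Cd^m\big(|\Theta-\Theta'|+|\xi-\xi'|/d\big).$$

In a continuing step, $S_\nu$ is tiled by the sets $y_\nu(A)+\Theta_\nu(t_\mu+[-\delta',\delta']^m)$. Moreover,

$$|\Theta_\mu-\Theta_\nu|\le\frac C{k^2T},\qquad|(A-A_\nu)o_\mu|\le\frac{C\eta r}{k^2}\le\frac{C\delta'}{k^2T^2}.$$

By (18), $S_\mu$ covers its tile up to measure $C\delta'^m/(k^2T)$. By (16), $|W_j\setminus W_{j+1}|\le C/(k^2T)$.

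In an opening step, $S_\nu$ differs from $y_\nu(A)+[-\delta,\delta]^m$ by measure at most $C\delta^m/k^2$. For the children with the chosen cell, the last term in (13) is at most $C\eta_kr/k^2\le C\delta'/k^2$. So $S_\mu$ differs from $y_\nu(A)+t_\mu+[-\delta',\delta']^m$ by measure at most $C\delta'^m/k^2$. Hence $|W_j\setminus W_{j+1}|\le C/k^2$.

Summing over all steps, we obtain

$$\Big|\bigcap_jW_j\Big|\ge2^m-C/k_0.\tag{19}$$

A point $y$ of this intersection is a limit of points $y_\nu(A)=g_j(x_\nu)+Ax_\nu$, with $\nu$ of generation $j\to\infty$. By compactness and uniform convergence, $y=g(x)+Ax$ for some $x\in X_1$.

*Step 4: a small exceptional set of values.* Call a cell $U$ of stage $k>k_0$, with center $A_U$, *rejected* if

$$|(A-A_U)e_{l(k)}|_\infty\ge\eta_k.$$

Call it *active* if no cell of an earlier stage containing it is rejected. Every active cell of stage $k$ satisfies

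$$|A-A_U|\le C\eta_k.\tag{20}$$

For $k\le k_0+n$, this follows from the size of $U_0$. For larger $k$, each column was tested at some stage $k'\in[k-n,k-1]$, and its entries are therefore at most $\eta_{k'}+u_{k'}$ in absolute value. By (20), the number of active cells of stage $k$ is at most

$$Ck^{2mn}=CT/k^2.\tag{21}$$

We define two families of sets.

First, let $\mu$ be a node of generation $j\ge1$ with an active cell and with parent $\nu$. Put

$$V_\mu=\{g_j(x)+Ax:\ x\in2Q_\mu\}.$$

By (12) and (14), on $2Q_\mu$ we have

$$g_j(x)+Ax=y_\mu(A)+(A-A_\mu)(x-x_\mu)-(1-\chi)\big[t_\mu-(A_\mu-A_\nu)(x-x_\nu)\big],$$

where $\chi=\chi_\mu(x)$. Write $x=x_\mu+\sigma\rho'e_l+x^\perp$, with $|\sigma|\le2$ and $|x^\perp|\le Cr'$. Here $l$ and $\eta$ refer to the stage of $\mu$.

Deleting $x^\perp$ while keeping $\chi$ fixed changes the right side by at most $C\eta r'\le C\delta'/\Lambda'$. What remains is a function of $(\sigma,\chi)\in[-2,2]\times[0,1]$. Its Lipschitz constants are $C\delta'$ in $\sigma$ and $CN\delta'$ in $\chi$. Thus $V_\mu$ is covered by $CN\Lambda'^2$ balls of radius $C\delta'/\Lambda'$. In both kinds of step, $N/\Lambda'\le4/T^2$. Since $m\ge3$,

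$$|V_\mu|\le C\delta'^mN\Lambda'^{\,2-m}\le C\delta'^m/T^2.$$

By (16) and (21), the sets $V_\mu$ from the $T+1$ generations of stage $k$ have total measure at most $C/k^2$. For the root we put $V_{\rm root}=AX_1$. It lies in a ball of radius $C/k_0^2$.

Second, let $U$ be a cell of stage $k$ that is both active and rejected. The function

$$\tau\mapsto1+\eta^{-1}\langle w(\tau),(A-A_U)e_l\rangle$$

takes a value at most 0 and a value at least 2, by the choice of the path $w$. It is $C$-Lipschitz by (20). So we can fix $h\le T-1$ such that its absolute value at $h/T$ is at most $C/T$.

For each node $\nu$ of generation $(k,h)$ with cell $U$, it follows that $|\langle w,\Theta_\nu t\rangle|\le C|t|/T$ for all $t$. Hence $S_\nu$ has diameter at most $C\delta$ and lies in a slab of width $C\delta/T$.

Let $\mu$ be a child of $\nu$, and let $x\in Q_\mu$. By (12), (17), (18), and (20), the point $g(x)+Ax$ lies within $C\delta/T$ of $S_\nu$. So does $g_j(x)+Ax$ for every $j$ at least the generation of $\mu$. Let $H_\nu$ be this closed neighborhood of $S_\nu$. Then $|H_\nu|\le C\delta^m/T$. By (16) and (21), the sets $H_\nu$ of stage $k$ have total measure at most $C/k^2$.

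Let $Y(A)$ be the union of $V_{\rm root}$ and all the sets $V_\mu$ and $H_\nu$. We have shown that

$$|Y(A)|\le C/k_0.\tag{22}$$

Now let $x\in X_1$. The nodes $\mu$ with $x\in2Q_\mu$ form a finite or infinite branch. Given $j$, let $\mu$ be the last of them with generation at most $j$. If $\mu$ is the root or has an active cell, then $g_j(x)+Ax\in V_\mu$. Otherwise, the first rejected cell on the branch is active and belongs to an earlier stage than $\mu$, so $g_j(x)+Ax$ lies in some $H_\nu$. Therefore

$$g_j(x)+Ax\in Y(A)\qquad\forall x\in X_1,\ \forall j.\tag{23}$$

The same reasoning gives $g(x)+Ax\in Y(A)$ unless the branch is infinite and all its cells after the root are active. In that case, (11) and (20) give $Dg(x)+A=0$.

*Step 5: conclusion.* Let $E$ be the set of all $(A,y)$ with $A\in U_0$ for which (i)–(iii) hold. It is the difference of a compact set and a $\sigma$-compact set, so it is Borel. For every $A\in U_0$, its section contains $\bigcap_jW_j\setminus Y(A)$. By (19) and (22), this section has measure at least 1 when $k_0$ is large. Hence $|E|>0$.

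For $p\in E$, Definition 1.1 holds by (i) and the compactness of $X_1$. Definition 1.2 fails by (iii). ∎

*Remark 4.1.* We do not know whether an example as in Theorem 4.2 exists for $m=2$. Nor do we know whether, for every $\theta>0$, the function $\omega_\gamma$ in (2) can be replaced by a power.

## 5. Applications to penalty-type methods

Throughout this section we make the following assumption.

**Assumption 5.1.** *The map $g$ belongs to $C^{1,\theta}$, the parameter $p$ lies outside the null set $\mathcal N$ of Theorem 2.1, $f$ is bounded below on $X_1$, and $(P_p)$ is LP well-posed in the strongly generalized sense.*

### 5.1. Penalty methods with inexact data

Convergence of the penalty method with exact data was proved in [10, Theorem 4.1]. Under Assumption 5.1 it persists with inexact data, and the penalty parameter need not be adapted to the size of the error.

**Theorem 5.1.** *Let Assumption 5.1 hold. Let continuous $f_k$ and $g_k$ converge to $f$ and $g_p$ uniformly on $X_1$. Let $\alpha>0$, $0<r_k\to+\infty$, and $\epsilon_k\to0$. If $x_k$ minimizes*

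$$f_k(x)+r_kd_K^\alpha(g_k(x))$$

*over $X_1$ to within $\epsilon_k$, then a subsequence of $\{x_k\}$ converges to an optimal solution of $(P_p)$.*

*Proof.* With $v_k$ as in Definition 1.2, we have

$$f_k(x_k)+r_kd_K^\alpha(g_k(x_k))\le v_k+\epsilon_k.$$

By Theorem 3.1, $v_k\to v(p)$. Hence $\limsup f(x_k)\le v(p)$. Since $f$ is bounded below and $r_k\to+\infty$, we also have $d_K(g_k(x_k))\to0$. So (1) holds, and Definition 1.1 applies. ∎

### 5.2. Exact penalization

The error bound provides an exact penalty function whose form depends only on $m$, $n$, and $\theta$.

**Theorem 5.2.** *Let Assumption 5.1 hold, let $f$ be locally Lipschitz, and let $\gamma$ be as in Theorem 2.1. For all sufficiently large $r$, the problem*

$$\min_{x\in X_1}\ f(x)+r\,\omega_\gamma\big(d_K(g_p(x))\big)$$

*has the same optimal value and the same optimal solutions as $(P_p)$.*

*Proof.* For some $\epsilon>0$, the set

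$$V=\{x\in X_1:\ f(x)\le v(p)+\epsilon,\ d_K(g_p(x))\le\epsilon\}$$

is bounded. Otherwise there would be a sequence satisfying (1) with $|x_k|\to\infty$.

The feasible points nearest to points of $V$ also form a bounded set. By (2) and the Lipschitz continuity of $f$ on bounded sets, there is $r_0$ such that

$$f(x)+r_0\,\omega_\gamma\big(d_K(g_p(x))\big)\ge v(p)\tag{24}$$

on $V$. At every other point of $X_1$, either $f(x)>v(p)$ or the residual exceeds $\epsilon$. Since $f$ is bounded below, (24) holds on all of $X_1$ after $r_0$ is increased.

For $r>r_0$, the penalty function therefore exceeds $v(p)$ at every infeasible point, and it equals $f$ at every feasible point. Since $(P_p)$ has an optimal solution, the theorem follows. ∎
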